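\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathcal{K}}

\title{Upper Bound of the Real Log Canonical Threshold of Tensor Decomposition by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Bayesian generalization error of tensor decomposition is governed by its real log canonical threshold (RLCT). Yoshida and Watanabe bounded this RLCT by means of a blow-up and the known RLCT of reduced rank regression. In this paper, we give a short proof that uses neither. We exhibit one smooth family of true parameters and count its dimension by linear algebra. The same count lowers the bound by $H_0-1$, where $H_0$ is the number of true components.
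\end{abstract}

\section{Introduction}

CP decomposition, which writes a tensor as a sum of rank-one components, is a basic tool for multiway data \cite{KB}. For $A\in\R^{I\times H}$, $B\in\R^{J\times H}$, and $C\in\R^{K\times H}$ with columns $a_h$, $b_h$, and $c_h$, put
\begin{equation*}
A\circ B\circ C=\sum_{h=1}^H a_h\otimes b_h\otimes c_h\in\R^{I\times J\times K}.
\end{equation*}
Adding Gaussian noise gives a statistical model with parameter $w=(A,B,C)$,
\begin{equation}
\label{eq:model}
p(X|w)=(2\pi)^{-IJK/2}\exp\left(-\frac12\|X-A\circ B\circ C\|^2\right),
\end{equation}
where $\|\cdot\|$ is the Frobenius norm.

Many parameters give the same tensor, so this model is singular. If such a model can realize the true distribution, then under the standard conditions of singular learning theory its expected Bayesian generalization error from $n$ samples is $\lambda/n+o(1/n)$, where $\lambda$ is the real log canonical threshold (RLCT) \cite{W}.

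Values or upper bounds of $\lambda$ are known for mixture models \cite{YaW}, reduced rank regression \cite{AW}, and nonnegative matrix factorization \cite{HW}, among others. For the model \eqref{eq:model}, an upper bound was given by Yoshida and Watanabe \cite{YW}, and theirs is the only earlier proof of it that we know. They separate the true components from the redundant ones. The former are treated by diagonalization, several comparisons of sums of squares, and a blow-up. For the latter they use the formula of Aoyagi and Watanabe \cite{AW}, which was itself obtained by a sequence of blow-ups.

We keep their separation into two groups and replace the rest by a dimension count. The count rests on the known fact that $2\lambda$ is at most the codimension of the set of true parameters; see \cite[Chapter 7]{W}, \cite{LR}, and \cite[Lemma 2.1]{T}. For products of matrices, Pepin Lehalleur and Rim\'anyi \cite{LR} showed that equality holds, and Treisman \cite{T} gave a direct proof for reduced rank regression. Our Lemma \ref{lem:redundant} adapts to tensors the familiar way of counting the solutions of $BA=0$ by fixing the rank of one factor. The point is that, once $C$ has rank $r$, the equation $A\circ B\circ C=0$ imposes at most $IJr$ linear conditions on $A$.

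Section 2 states the theorem and Section 3 proves it. Section 4 compares the proof with the original one and considers tightness, and Section 5 concludes.

\section{Settings and Main Result}

Let $1\le H_0\le H$, and let the true tensor be $T_0=A_0\circ B_0\circ C_0$, where $A_0\in\R^{I\times H_0}$, $B_0\in\R^{J\times H_0}$, and $C_0\in\R^{K\times H_0}$ are arbitrary. Appending $H-H_0$ zero columns to each matrix gives a parameter $w_0$ of the model. The Kullback--Leibler divergence between the Gaussian distributions $p(X|w_0)$ and $p(X|w)$ is
\begin{equation*}
\KL(w)=\frac12\|A\circ B\circ C-T_0\|^2 .
\end{equation*}

\begin{definition}[RLCT]
Let $\phi$ be a prior density whose zeta function
\begin{equation*}
\zeta(z)=\int\KL(w)^z\phi(w)\,dw\qquad(\Re z>0)
\end{equation*}
extends meromorphically to $\mathbb{C}$ with negative real poles, as it does when $\phi$ is smooth and compactly supported \cite{W}. The RLCT is the number $\lambda$ such that $-\lambda$ is the largest pole.
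\end{definition}

We assume that $\phi$ is bounded below by a positive constant on an open neighborhood $U$ of $w_0$.

\begin{theorem}[Main Theorem]
\label{thm:main}
Put $R=H-H_0$ and
\begin{equation*}
m_1=F(IJ,K,R),\qquad m_2=F(JK,I,R),\qquad m_3=F(KI,J,R),
\end{equation*}
where
\begin{equation*}
F(N,M,R)=
\begin{cases}
\frac{2(NM+MR+RN)-(N^2+M^2+R^2)+\delta}{8} & (|N-M|\le R\le N+M),\\
MR/2 & (R\le N-M),\\
NR/2 & (R\le M-N),\\
NM/2 & (N+M\le R),
\end{cases}
\end{equation*}
and $\delta$ is $0$ or $1$ according as $R+M-N$ is even or odd. Then
\begin{align}
\lambda&\le\frac{H_0(I+J+K-2)}{2}+\min\{m_1,m_2,m_3\}\label{eq:new}\\
&\le\frac{H_0(I+J+K)-2}{2}+\min\{m_1,m_2,m_3\}.\label{eq:old}
\end{align}
\end{theorem}

The bound \eqref{eq:old} is the main theorem of \cite{YW}. We have made explicit two conventions of that paper, and both are necessary. First, $H_0\ge1$: for $I=J=K=H=1$ and $H_0=0$, the right side of \eqref{eq:old} is negative. Second, the condition in \cite{YW} that the support contain $w_0$ is read as positivity near $w_0$, which is how the proof there uses it. Membership in the closed support would not suffice, since multiplying $\phi$ by $\KL^m$ and normalizing preserves the support and increases $\lambda$ by $m$.

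\section{Proof of the Main Theorem}

\subsection{Preliminary}

Submanifolds are smooth and embedded, but need not be closed. The first lemma is the known fact mentioned in the introduction. We include a proof for completeness.

\begin{lemma}
\label{lem:codim}
If $\KL$ vanishes on a submanifold $S$ of codimension $d$ that meets $U$, then $\lambda\le d/2$.
\end{lemma}

\begin{proof}
Since $\KL$ is a nonzero polynomial, its zero set has measure zero and $d\ge1$. Near a point of $S\cap U$, take coordinates $(x,y)$ with $x\in\R^d$ and $S=\{x=0\}$. The smooth map $A\circ B\circ C-T_0$ vanishes at $x=0$, so $\KL\le c\|x\|^2$ near that point. Hence, for some $c',\varepsilon>0$,
\begin{equation*}
\int\KL^{-d/2}\phi\,dw\ge c'\int_{\|x\|<\varepsilon}\|x\|^{-d}\,dx=\infty .
\end{equation*}
It remains to recall Landau's argument that $\int\KL^{-t}\phi\,dw<\infty$ for $0<t<\lambda$. The part of $\zeta$ over $\{\KL>1\}$ converges for every $z$ and is entire. So the part over $\{\KL\le1\}$ extends holomorphically to $\Re z>-\lambda$, and its Taylor series at $z=1$ converges at $z=-t$. By monotone convergence, the sum of this series is
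\begin{equation*}
\sum_{k\ge0}\frac{(1+t)^k}{k!}\int_{\KL\le1}\KL\,(-\log\KL)^k\phi\,dw=\int_{\KL\le1}\KL^{-t}\phi\,dw .\qedhere
\end{equation*}
\end{proof}

We construct $S$ as a product. Subsection \ref{sec:true} supplies one factor for each true component, and Subsection \ref{sec:redundant} supplies one factor for all the redundant components together.

\subsection{Preparing for the True Components}
\label{sec:true}

Each component has the usual two rescaling freedoms \cite{KB}.

\begin{lemma}
\label{lem:true}
Every neighborhood of a point $(\alpha,\beta,\gamma)\in\R^I\times\R^J\times\R^K$ meets a submanifold of codimension $I+J+K-2$ on which $a\otimes b\otimes c=\alpha\otimes\beta\otimes\gamma$.
\end{lemma}

\begin{proof}
If one of $\alpha,\beta,\gamma$ is zero, an arbitrarily small perturbation makes the other two nonzero without changing the product. By symmetry, we may therefore assume $\beta,\gamma\ne0$. Take
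\begin{equation*}
\{(\alpha/(st),\,s\beta,\,t\gamma): s,t>0\}.
\end{equation*}
This is a graph over an open subset of the plane $\R\beta\times\R\gamma$, so it is a submanifold of dimension two.
\end{proof}

\subsection{Preparing for the Redundant Components}
\label{sec:redundant}

In this subsection, $A$, $B$, and $C$ have $R$ columns. For $R=0$ their space is a single point.

\begin{lemma}
\label{lem:redundant}
Let $r$ be an integer with $0\le r\le\min\{K,R\}$. Every neighborhood of the origin meets a submanifold of codimension at most $(K-r)(R-r)+IJr$ on which $A\circ B\circ C=0$.
\end{lemma}

\begin{proof}
The pairs $y=(B,C)$ with $\operatorname{rank}C=r$ form a submanifold $Y$ of codimension $(K-r)(R-r)$. Indeed, where an $r\times r$ block $C_{11}$ is invertible, the rank condition says that the complementary block is $C_{22}=C_{21}C_{11}^{-1}C_{12}$.

For $y\in Y$, the map $L_y:A\mapsto A\circ B\circ C$ is linear. Its values lie in $\R^I\otimes\R^J\otimes\operatorname{span}(c_1,\dots,c_R)$, so its rank is at most $IJr$. Let $\rho\le IJr$ be the largest rank that occurs, and let $Y'\subset Y$ be the nonempty open set where it occurs. Put
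\begin{equation*}
Z=\{(A,y): y\in Y',\ L_yA=0\}.
\end{equation*}
Locally on $Y'$, some fixed $\rho$ rows of the matrix of $L_y$ are independent and span the other rows. Thus $Z$ is locally defined in $\R^{I\times R}\times Y'$ by $\rho$ equations whose derivatives in $A$ are independent. It is therefore a submanifold, of total codimension $(K-r)(R-r)+\rho$.

Finally, $L_{\varepsilon y}=\varepsilon^2L_y$, so $Z$ contains $(0,\varepsilon y)$ for all $y\in Y'$ and $\varepsilon>0$. Hence $Z$ meets every neighborhood of the origin.
\end{proof}

The cases in the definition of $F$ correspond to choices of $r$. The quadratic below also appears in reduced rank regression \cite{AW,T}.

\begin{lemma}
\label{lem:F}
Let $g(r)=(M-r)(R-r)+Nr$. Then $g(r)=2F(N,M,R)$ for some integer $r$ with $0\le r\le\min\{M,R\}$.
\end{lemma}

\begin{proof}
In the last three cases of $F$, take $r=0$, $r=R$, and $r=M$, respectively. In the first case, $\sigma=R+M-N$ satisfies $0\le\sigma\le2\min\{M,R\}$. Completing the square gives
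\begin{equation*}
4g(r)=2(NM+MR+RN)-(N^2+M^2+R^2)+(2r-\sigma)^2 ,
\end{equation*}
and $r=\lfloor\sigma/2\rfloor$ makes the last term equal to $\delta$.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}
Group the coordinates of $w$ into the $H_0$ triples $(a_h,b_h,c_h)$ with $h\le H_0$ and one block containing the last $R$ columns. Shrink $U$ to a product of neighborhoods, one for each group.

For each triple, take the submanifold of Lemma \ref{lem:true} at its true value. For the last block, Lemmas \ref{lem:redundant} and \ref{lem:F} with $(N,M)=(IJ,K)$ give a submanifold of codimension at most $2m_1$. The product $S$ of these submanifolds meets $U$ and has codimension at most $H_0(I+J+K-2)+2m_1$. On $S$, the first $H_0$ components sum to $T_0$ and the others sum to zero, so $\KL=0$. By Lemma \ref{lem:codim},
\begin{equation*}
\lambda\le\frac{H_0(I+J+K-2)}{2}+m_1 .
\end{equation*}
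Permuting the roles of $A$, $B$, and $C$ gives the same inequality with $m_2$ and with $m_3$. This proves \eqref{eq:new}, and \eqref{eq:old} follows from $H_0\ge1$.
\end{proof}

\section{Discussion}

\subsection{Comparison with the Original Proof}

Lemma \ref{lem:true} replaces Subsection 3.2 of \cite{YW} and the first two steps of the final proof there. It counts two rescalings for every component, whereas \cite{YW} saves two dimensions in total. This accounts for the gain of $H_0-1$.

Lemmas \ref{lem:redundant} and \ref{lem:F} replace the third step and the theorem of \cite{AW} on which it depends. They also avoid a difficulty in that step, where the products $A_{ih}B_{jh}$ are treated as the entries of a free $IJ\times R$ matrix. For $I,J\ge2$ these products satisfy quadratic relations, so the substitution is not a change of coordinates and the formula of \cite{AW} does not apply directly. Lemma \ref{lem:redundant} needs only an upper bound on the rank of $L_y$, so these relations do no harm.

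\subsection{Tightness of the Bound}

The first term of \eqref{eq:new} cannot be lowered in general, by a standard rank argument (compare \cite[Theorem 2.1]{G}). Suppose that $H=H_0$, that $A_0$, $B_0$, and $C_0$ have rank $H_0$, and that $\phi$ is smooth with compact support. The three matrix unfoldings of $T_0$ then have rank $H_0$, and hence so do $A$, $B$, and $C$ at any zero of $\KL$. Extend their columns to bases. In these bases, the image of the differential of $w\mapsto A\circ B\circ C$ contains
\begin{equation*}
e_i\otimes e_h\otimes e_h,\qquad e_h\otimes e_j\otimes e_h,\qquad e_h\otimes e_h\otimes e_k\qquad(h\le H_0),
\end{equation*}
which are $d=H_0(I+J+K-2)$ distinct basis tensors. So $d$ entries of $A\circ B\circ C-T_0$ form part of a local coordinate system. Writing $x\in\R^d$ for these entries, we have $\KL\ge c\|x\|^2$ with $c>0$. By compactness, $\KL^{-t}\phi$ is integrable for $t<d/2$, and equality holds in \eqref{eq:new}.

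\subsection{Future Study}

The bound still appears loose when $H$ is large compared with the size of the tensor. For $I=J=K=2$ and $H=2H_0=10$, it improves from $18$ to $14$, while the numerical estimate reported in \cite{YW} is $4.06\pm0.59$. Our family $S$ keeps each true rank-one tensor fixed. Any larger family, for example one in which true and redundant components compensate for each other, would give a better bound through Lemma \ref{lem:codim}.

\section{Conclusion}

The bound of Yoshida and Watanabe follows from counting the dimension of one family of exact decompositions. The count needs only rescaling and the rank of a linear map, and it lowers their bound by $H_0-1$.

\end{document}
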